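# Exact kinetic equation for the levels and level velocities of a parameter-dependent Gaussian random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed evolution equation is derived for the joint distribution of the $N$ levels and $N$ level velocities of a stationary Gaussian matrix process $H(X)$, given the spectrum at $X=0$. It is exact for all $N\ge2$ and $\beta=1,2,4$, in the initial range of $X$ where the covariance $r(X)$ of the matrix elements is positive and decreasing. Its coefficients are independent of the initial spectrum, which is impossible for a differential equation of Kramers type. Level repulsion enters through binary collisions. In units where $r(0)=-\ddot r(0)=1$, the equation describes a Markov process if and only if $r^2+\dot r^2$ is non-increasing. The construction extends to every $\beta>0$. For $r=e^{-X^2/2}$ it gives non-crossing levels with finite velocities, distributed at each $X$ as Dyson's Brownian motion in a parabolic well at time $X^2$. A by-product is a way to sample that distribution in a number of steps logarithmic in the required accuracy.

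## I. Introduction

The subject of this paper is the joint statistics of the energy levels $E_1(X)>\dots>E_N(X)$ of a parameter-dependent Hamiltonian and of their velocities $v_i=dE_i/dX$.

The starting point is the theory of parametric correlations of Beenakker and Rejaei [1]. They let the levels perform Dyson's Brownian motion [2] in a fictitious time $\tau=X^2$, and recovered the universal correlators of Szafer, Simons, and Altshuler [3]. Their Fokker-Planck equation contains the $N$ levels only. They remarked that a Brownian particle in a real fluid has a finer description, the Kramers equation for position and velocity, and that no $2N$-dimensional counterpart was evident for energy levels. The derivatives $dE_i/d\tau$ of a Brownian path do not exist, but the slopes $dE_i/dX$ of a spectrum do. We therefore ask: *Does the joint distribution of the levels and their slopes obey a closed evolution equation, the same for every initial spectrum?*

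There are reasons for doubt. The equations of motion of Pechukas and Yukawa [4] close only after the addition of order $N^2$ coupling variables, and the kinetic theory based on them is a hierarchy that has to be truncated [5]. For a related matrix process, Perruchaud has shown that levels and velocities together are not Markovian when $N\ge3$ [6].

We find that the answer is nevertheless yes for Gaussian matrix processes. The equation is that of a gas with *binary collisions*. Write $E_{ij}=E_i-E_j$, $v_{ij}=v_i-v_j$, and $z_\pm=\max(\pm z,0)$. Between collisions the levels do not interact:
$$dE_i=v_i\,dX,\qquad dv_i=-(E_i+\eta v_i)\,dX+\sqrt{2\eta}\,dB_i ,\tag{1.1}$$
with independent Brownian motions $B_i$. Each pair $i<j$ collides at the rate
$$\Lambda_{ij}=\beta\left(\frac1\ell-\frac{v_{ij}}{E_{ij}}\right)_{+}.\tag{1.2}$$
A collision leaves the levels in place and changes two velocities,
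$$v_i\to v_i+\kappa,\quad v_j\to v_j-\kappa,\qquad \kappa=\min\left(\frac{\ell\,\theta}{E_{ij}},\ \frac{E_{ij}}{\ell}-v_{ij}\right).\tag{1.3}$$
Here and below, $\theta$ is an exponential random variable of unit mean, drawn anew each time. The coefficients $\ell(X)$ and $\eta(X)$ follow from the covariance of the matrix elements, which must be positive and decreasing. The stochastic interpretation requires $\eta\ge0$. For the model $\tau=X^2$ with parabolic confinement one has simply $\ell=\eta=X$.

For $\beta=1,2,4$ this gas has exactly the same distribution of $(E,v)$ as the random matrix, at each $X$ and for each initial spectrum. The initial velocities are averaged over. We make no claim about joint distributions at several non-zero values of $X$. The trajectories certainly differ, since the true velocities do not jump.

The main analytical tool is an identity for the level-repulsion operator conjugated by a Gaussian convolution. It is the permutation-symmetric case of a formula that Rösler used to prove the positivity of Dunkl's intertwining operator [7]. What is new here is its connection with level velocities and the kinetic theory that results.

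Sec. II defines the ensemble and collects the known facts that we need. The phase-space distribution is obtained in Sec. III and its evolution equation in Sec. IV. In Sec. V we construct the gas and show that the collisions cannot be avoided. Sec. VI contains an application to the Brownian-motion model itself. In Sec. VII we compare with other descriptions of level dynamics.

## II. Parametric ensemble

Let $H(X)$ be a stationary Gaussian process [8] of $N\times N$ Hermitian matrices, $N\geq 2$, with real, complex, or quaternion elements ($\beta=1,2,4$). It has zero mean and covariance
$$\overline{\operatorname{Tr}AH(X)\,\operatorname{Tr}BH(X')}=r(X-X')\operatorname{Tr}AB\tag{2.1}$$
for Hermitian $A,B$. The overline denotes the average and $\operatorname{Tr}$ the real part of the trace. The function $r$ is smooth, and units are chosen such that $r(0)=1$ and $\ddot r(0)=-1$. The velocity $v_i$ is the diagonal element of $\dot H$ in the $i$-th eigenstate of $H$.

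*Throughout the paper, $X$ lies in an interval $(0,X_*)$ on which $r>0$ and $\dot r<0$.* We define
$$s=1-r^2,\qquad w=\dot r^2,\qquad \ell=-\frac{\dot r}{r},\qquad \eta=-\frac{r+\ddot r}{\dot r}.\tag{2.2}$$
The matrices $H(X)$ and $\dot H(X)$ are independent, of unit variance, and have covariances $r$ and $\dot r$ with $H(0)$. Hence $w\le s$. Two examples are
$$r=e^{-X^2/2}:\qquad \ell=\eta=X,\quad X_*=\infty,\tag{2.3}$$
$$r=\cos X:\qquad \ell=\tan X,\quad \eta=0,\quad X_*=\pi/2 .\tag{2.4}$$
The second is the family $H_1\cos X+H_2\sin X$.

Now let $\beta$ be any positive number. On the region $C=\{E_1>\dots>E_N\}$ put
$$D(E)=\prod_{i<j}E_{ij}^{\,\beta},\qquad p_{\rm eq}(E)=Z^{-1}D(E)\,e^{-|E|^2/2},$$
with $Z$ the normalization constant. The Fokker-Planck equation of Ref. [1], for the potential $V=E^2/2\beta$ and friction $\gamma=2/\beta$, is
$$\frac{\partial p}{\partial\tau}=\frac12\sum_i\frac{\partial}{\partial E_i}\left(p_{\rm eq}\frac{\partial}{\partial E_i}\frac{p}{p_{\rm eq}}\right),\tag{2.5}$$
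with no flux through the boundary of $C$. We also need the operator
$$\mathcal L=\nabla^2+\beta\sum_{i<j}\frac{1}{y_i-y_j}\left(\frac{\partial}{\partial y_i}-\frac{\partial}{\partial y_j}\right).\tag{2.6}$$
It maps symmetric polynomials to symmetric polynomials of lower degree, so that on them $e^{s\mathcal L/2}$ is a terminating series.

We use the following results on multivariate Bessel functions [7,9], valid for all $\beta>0$.

1. To each $a\in\mathbb R^N$ belongs a permutation-invariant probability measure $\mu_a$, supported in the convex hull of the permutations of $a$, whose Laplace transform is the Bessel function of $\mathcal L$. The measure $\mu_{ra}$ is the image of $\mu_a$ under multiplication by $r$. For $\beta=1,2,4$, $\mu_a$ is the distribution of the diagonal of $U^\dagger\operatorname{diag}(a)U$ with $U$ Haar distributed.

2. With $n=N+\frac12\beta N(N-1)$, the kernel
$$\Gamma_s(y,a)=Z^{-1}s^{-n/2}\int\mu_a(d\xi)\exp\left(-\frac{y\cdot y-2y\cdot\xi+|a|^2}{2s}\right)\tag{2.7}$$
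is symmetric in $y$ and $a$ and satisfies $\partial_s\Gamma_s=\frac12\mathcal L\Gamma_s$. For every symmetric polynomial $\phi$,
$$\int_C\Gamma_s(y,a)\,\phi(a)\,D(a)\,da=(e^{s\mathcal L/2}\phi)(y).\tag{2.8}$$

3. The solution of Eq. (2.5) that starts from the levels $E^0$ is $p=D(E)\,\Gamma_s(E,rE^0)$, with $r=e^{-\tau/2}$ and $s=1-r^2$.

We accordingly identify $\tau=-2\ln r(X)$. For the covariance (2.3) this is $\tau=X^2$.

## III. Phase-space distribution

First take $\beta=1,2,4$, and fix $H(0)=H_0$ with eigenvalues $E^0$. Gaussian regression gives
$$H=rH_0+\sqrt s\,G_1,\qquad \dot H=\frac{\dot r}{s}(H_0-rH)+\sqrt{1-w/s}\;G_2 ,\tag{3.1}$$
where $G_1,G_2$ are independent matrices with density proportional to $\exp(-\frac12\operatorname{Tr}G^2)$. We write $H=U\operatorname{diag}(E)U^\dagger$, which produces the Jacobian $D(E)$, and denote by $\xi$ the diagonal of $U^\dagger H_0U$. Since $\operatorname{Tr}HH_0=E\cdot\xi$, the pair $(E,\xi)$ has the distribution
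$$Z^{-1}s^{-n/2}D(E)\exp\left(-\frac{|E|^2-2rE\cdot\xi+r^2|E^0|^2}{2s}\right)dE\,\mu_{E^0}(d\xi).\tag{3.2}$$
The velocities are the diagonal elements of $U^\dagger\dot HU$, so
$$v=\frac{\dot r}{s}(\xi-rE)+\sqrt{1-w/s}\;G,\tag{3.3}$$
with $G$ an independent standard Gaussian vector.

We call the resulting distribution of $(E,v)$ the phase-space distribution $P_X$. Eqs. (3.2) and (3.3) make sense for every $\beta>0$, and we use them as the definition of $P_X$ when there is no matrix. By facts 1 and 3, the marginal distribution of $E$ is always the solution $p$ of Eq. (2.5).

Averaging $e^{ik\cdot v}$ over $G$ and $\xi$, and comparing with Eq. (2.7), we find
$$\int e^{ik\cdot v}P_X(E,dv)=p_{\rm eq}(E)\,e^{-|k|^2/2}\,F(rE+i\dot rk,\,s),\tag{3.4}$$
$$F(y,s)=Z\,e^{|E^0|^2/2}\,\Gamma_s(y,E^0).\tag{3.5}$$

We will also use *polynomial initial conditions*. By this we mean that $E^0$ is averaged with a weight $f_0\,p_{\rm eq}$, where $f_0$ is a symmetric polynomial. Eq. (3.4) then holds with
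$$F(\cdot,s)=e^{s\mathcal L/2}f_0 .\tag{3.6}$$
Indeed, Eq. (2.8) extends to complex arguments because $|\Gamma_s(y+iy',a)|\le e^{|y'|^2/2s}\,\Gamma_s(y,a)$. Every symmetric polynomial is a difference of two positive ones, so in linear relations $f_0$ need not be positive.

In both cases $F$ is symmetric in $y$ and satisfies $\partial_sF=\frac12\mathcal LF$.

## IV. Kinetic equation

### A. Deconvolution of the level repulsion

Let $\mathcal G_w$ be the Gaussian density on $\mathbb R^N$ with variance $w$ per coordinate. Let $g(y)$ be a smooth symmetric function which, together with its derivatives, grows at most polynomially.

We single out a pair $i<j$ and regard $g$ as a function of $z=y_i-y_j$, keeping $y_i+y_j$ and the other coordinates fixed. This function is even. Define
$$T^w_{ij}g(z)=\overline{g\big(\sqrt{z^2+4w\theta}\,\big)}=\int_{|z|}^\infty\frac{t\,dt}{2w}\,e^{-(t^2-z^2)/4w}\,g(t).\tag{4.1}$$
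The integrand is odd in $t$, so the lower limit may be replaced by $z$. It follows that $h=T_{ij}^wg$ satisfies $z(h-g)=2w\,\partial_zh$.

Convolution with $\mathcal G_w$, denoted by a tilde, turns multiplication by $z$ into the operator $z+2w\partial_z$. Hence $(z+2w\partial_z)(\tilde h-\tilde g)=2w\,\partial_z\tilde h$, which simplifies to
$$\tilde h-\tilde g=\frac{2w}{z}\,\partial_z\tilde g .$$
Since $2\partial_z=\partial/\partial y_i-\partial/\partial y_j$, summation over the pairs gives Rösler's identity [7] in the form
$$\mathcal L(\mathcal G_w*g)=\mathcal G_w*\Big[\nabla^2g+\frac\beta w\sum_{i<j}(T^w_{ij}-1)g\Big].\tag{4.2}$$

### B. Collision integral

Assume for the moment that
$$F(\cdot,s)=\mathcal G_w*g(\cdot,X),\tag{4.3}$$
with $g$ as in the previous subsection and smooth in $X$. This is the case for polynomial initial conditions, where $g=e^{-w\nabla^2/2}e^{s\mathcal L/2}f_0$. Inversion of the Fourier transform (3.4) then gives
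$$P_X=P_{\rm eq}\,f,\qquad P_{\rm eq}=p_{\rm eq}(E)\,\mathcal G_1(v),\qquad f=g(rE+\dot rv,\,X).\tag{4.4}$$
Thus $f$ is a symmetric function of the $N$ variables $u_i=E_i-\ell v_i$. We call them *intercepts*, because for $\ell=X$ the tangent to level $i$ passes through $u_i$ at parameter value zero.

We differentiate Eq. (4.3) with respect to $X$ and apply Eq. (4.2). Gaussian convolution is injective on functions of polynomial growth, so
$$\frac{\partial g}{\partial X}=\frac{\dot s-\dot w}{2}\,\nabla^2g+\frac{\beta\dot s}{2w}\sum_{i<j}(T^w_{ij}-1)g .\tag{4.5}$$
By Eq. (2.2), $\frac12(\dot s-\dot w)=\eta w$ and $\dot s/2w=1/\ell$. The operator $\partial_X+v\cdot\partial_E-E\cdot\partial_v$ maps $rE+\dot rv$ to $(r+\ddot r)v=-\eta\dot rv$. Therefore
$$(\partial_X+v\cdot\partial_E-E\cdot\partial_v)f=\eta\,(\partial_v^2-v\cdot\partial_v)f+\frac\beta\ell\sum_{i<j}(T^{\ell^2}_{ij}-1)f .\tag{4.6}$$
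Here we have used $w=r^2\ell^2$. The operator $T_{ij}^{\ell^2}$ acts on
$$z=u_i-u_j=E_{ij}-\ell v_{ij},$$
with $E$, $v_i+v_j$, and the other velocities fixed.

It remains to multiply by $P_{\rm eq}$. Two relations are needed:
$$(v\cdot\partial_E-E\cdot\partial_v)P_{\rm eq}=\beta\sum_{i<j}\frac{v_{ij}}{E_{ij}}\,P_{\rm eq},\tag{4.7}$$
$$\frac{P_{\rm eq}(z)}{P_{\rm eq}(t)}=\exp\left(\frac{t^2-z^2}{4\ell^2}-\frac{E_{ij}(t-z)}{2\ell^2}\right).\tag{4.8}$$
The second follows from $P_{\rm eq}(z)\propto\exp[-(E_{ij}-z)^2/4\ell^2]$. We arrive at the kinetic equation
$$\frac{\partial P}{\partial X}+v\cdot\partial_EP-E\cdot\partial_vP=\eta\,\partial_v\cdot(vP+\partial_vP)+\sum_{i<j}I_{ij}P,\tag{4.9}$$
in which the pair $i,j$ contributes
$$\frac{\beta}{2\ell^3}\int_{|z|}^\infty t\,e^{-E_{ij}(t-z)/2\ell^2}P(t)\,dt-\frac{\beta z}{\ell E_{ij}}P(z).$$

This is not yet a gain-loss expression, because the loss rate is negative for $z<0$. However, $f$ is even in $z$, so Eq. (4.8) implies $P(z)=e^{-E_{ij}|z|/\ell^2}P(-z)$ for $z<0$. The negative loss is therefore equal to a gain from the mirror point $-z$, and we may write
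$$I_{ij}P=\frac{\beta}{2\ell^3}\int_{|z|}^\infty t\,e^{-E_{ij}(t-z)/2\ell^2}P(t)\,dt+\frac{\beta}{\ell E_{ij}}\Big[z_-\,e^{-E_{ij}|z|/\ell^2}P(-z)-z_+P(z)\Big].\tag{4.10}$$

This is the collision integral of the process (1.2), (1.3). To see it, note that the rate (1.2) equals $\beta z_+/\ell E_{ij}$. A collision takes a value $z=t>0$ to
$$\max\big(t-2\ell^2\theta/E_{ij},\,-t\big).$$
The new value has density $(E_{ij}/2\ell^2)\,e^{-E_{ij}(t-z)/2\ell^2}$ on $(-t,t)$, and equals $-t$ with probability $e^{-E_{ij}t/\ell^2}$. Multiplication by the rate produces the two gain terms in Eq. (4.10).

### C. Prescribed initial spectrum

For a prescribed $E^0$ and $w=s$, as in example (2.4), $P_X$ has no smooth density. We therefore need the weak form of Eq. (4.9).

Let $\Lambda=\sum_{i<j}\Lambda_{ij}$, and let $Q$ be the kernel of total mass $\Lambda$ that gives the rate of transitions (1.3). Put
$$\mathcal K=v\cdot\partial_E-(E+\eta v)\cdot\partial_v+\eta\,\partial_v^2 .$$
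We denote by $\langle P,\phi\rangle$ the integral of $\phi$ with respect to $P$. The result of this section is the following.

*For every $\beta>0$, every $E^0$, and $0<X_1<X<X_*$,*
$$\langle P_X,\phi_X\rangle-\langle P_{X_1},\phi_{X_1}\rangle=\int_{X_1}^X\big\langle P_Y,(\partial_Y+\mathcal K+Q-\Lambda)\phi_Y\big\rangle\,dY\tag{4.11}$$
*for all smooth $\phi_Y(E,v)$ that, together with their derivatives, grow at most polynomially. Moreover, $\langle P_Y,\Lambda\rangle$ is bounded on $[X_1,X]$. The sign of $\eta$ is arbitrary.*

To prove this, we write Eq. (3.5) as $F(\cdot,s)=\mathcal G_s*m_s$, with the compactly supported symmetric measure
$$m_s(d\xi)=(2\pi)^{N/2}s^{(N-n)/2}\exp\left(\frac{|E^0|^2}{2}-\frac{|E^0|^2-|\xi|^2}{2s}\right)\mu_{E^0}(d\xi).$$
For $\epsilon>0$ the function $F(\cdot,s+\epsilon)$ obeys the same equation in $s$ as $F$. It has the form (4.3), with $g^\epsilon=\mathcal G_{s+\epsilon-w}*m_{s+\epsilon}$. The corresponding $P^\epsilon=P_{\rm eq}\,g^\epsilon(rE+\dot rv)$ therefore solves Eqs. (4.9) and (4.10) pointwise. Partial integration yields Eq. (4.11) for $P^\epsilon$. There are no boundary terms, since $P^\epsilon$ vanishes on the boundary of $C$ and has an integrable gradient.

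For any $\psi(E,v)$, a change of variables gives
$$\langle P^\epsilon,\psi\rangle=|\dot r|^{-N}\int_C p_{\rm eq}(E)\,dE\int m_{s+\epsilon}(d\xi)\;\overline{\mathcal G_1(v)\,\psi(E,v)},\tag{4.12}$$
where $v=(\xi-rE+\sqrt{s+\epsilon-w}\,G)/\dot r$ and the average is over $G$.

The functions $\psi$ that occur in Eq. (4.11), as well as $\Lambda$ itself, are continuous in $v$ and bounded by a polynomial times $1+\sum_{i<j}1/E_{ij}$. Because $\beta>0$, this bound is integrable against $p_{\rm eq}$, while the factor $\mathcal G_1(v)$ controls the growth in $v$. The estimates are uniform on $[X_1,X]$ and for $\epsilon\le1$, so we may let $\epsilon\to0$ by dominated convergence. The limiting measure has the Fourier transform (3.4), hence it is the phase-space distribution. This proves both assertions.

## V. Collision model

### A. Construction

Suppose that $\eta\ge0$ on $(0,X_*)$. Starting from a point with $E\in C$, we let the state evolve by Eq. (1.1) until $\int\Lambda\,dX$ reaches an independent exponential variable of unit mean. We then select a pair with probability $\Lambda_{ij}/\Lambda$, apply Eq. (1.3), and repeat. None of these rules refers to $E^0$.

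A collision always occurs before two levels can meet. Indeed, $\Lambda_{ij}\ge-\beta\,d\ln E_{ij}/dX$, so the integrated rate diverges when $E_{ij}\to0$. What must still be excluded is an accumulation of infinitely many collisions. In the Appendix we deduce the following statement from Eq. (4.11).

*Let $\beta>0$ and $\eta\geq0$. If the gas has the distribution $P_{X_1}$ at $X_1>0$, then for $X_1<X<X_*$ it has almost surely undergone finitely many collisions, and*
$$\operatorname{Prob}\big[(E(X),v(X))\in\,\cdot\,\big]=P_X .\tag{5.1}$$

The processes for different $X_1$ are thus consistent, and define a single Markov process on $(0,X_*)$. Its levels are locally Lipschitz functions of $X$ that never touch. Their distribution solves Eq. (2.5), and they tend to $E^0$ in probability as $X\to0$.

### B. Sign of the friction

The condition $\eta\ge0$ is also necessary. *If for all $X_1<X_2$ some Markov kernel, independent of $E^0$, maps $P_{X_1}$ to $P_{X_2}$, then $\eta\ge0$.*

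By linearity such a kernel also propagates polynomial initial conditions. The choice $f_0=1$ gives $f=1$, so the kernel preserves $P_{\rm eq}$. It then acts on $f=P/P_{\rm eq}$ as a conditional expectation, and cannot increase $\langle P_{\rm eq},f^2\rangle$.

The choice $f_0=\sum_iE_i^0$ gives $f=\sum_i(rE_i+\dot rv_i)$. Since $D$ is translation invariant, $\sum_iE_i$ has variance $N$ in equilibrium. Hence $\langle P_{\rm eq},f^2\rangle=N(r^2+\dot r^2)$. The derivative of this quantity is $-2N\eta w$, which proves the claim.

### C. Necessity of the collisions

One might hope to replace the collisions by a suitable force, friction, and noise. We now show that this is impossible, and that the collision integral is fixed up to permutations of the intercepts.

Fix $X$ and a point $(E,v)$ with $E\in C$, and let $u=E-\ell v$. Suppose that at this point
$$\frac{\partial P}{\partial X}=\mathcal DP+\int P(E,v')\,\rho(dv')\tag{5.2}$$
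for all polynomial initial conditions. Here $\mathcal D$ is a linear differential operator of any finite order in $E$ and $v$, which includes any loss term. The measure $\rho$ is positive and such that the integrals converge. Let $\nu$ be the image of $e^{(|v|^2-|v'|^2)/2}\rho(dv')$ under the map from $v'$ to the *unordered* $N$-tuple $E-\ell v'$.

*Away from the $N$-tuple $u$ itself, $\nu$ coincides with the measure*
$$h\mapsto\frac\beta\ell\sum_{i<j}T_{ij}^{\ell^2}h(u).\tag{5.3}$$
*In particular $\rho\ne0$. No equation $\partial P/\partial X=\mathcal DP$ holds for all these initial conditions.*

For the proof, note that $e^{-w\nabla^2/2}e^{s\mathcal L/2}$ is the identity plus an operator that lowers the degree. It is therefore a bijection of the symmetric polynomials. By Eq. (4.4), we can arrange that $f=h(E-\ell v)$ at the given $X$, for any symmetric polynomial $h$. The polynomial
$$\Phi(y)=\sum_{m=1}^N\Big(\sum_iy_i^m-\sum_iu_i^m\Big)^2$$
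vanishes precisely at the permutations of $u$. Take $h=\Phi^Kh_1$, with $h_1$ any symmetric polynomial and $2K$ larger than both 2 and the order of $\mathcal D$. All local terms in Eqs. (4.6) and (5.2), other than the derivative with respect to $X$, then vanish at our point. Comparison of the two equations leaves
$$\int h_1\Phi^K\,d\nu=\frac\beta\ell\sum_{i<j}T_{ij}^{\ell^2}(h_1\Phi^K)(u).$$
The right-hand side gives the moments of a permutation-invariant measure with Gaussian tails, and such a measure is determined by its moments. Dividing by $\Phi^K$ we obtain the first assertion. The second follows because the measure (5.3) is non-zero and concentrated on $|y|>|u|$.

## VI. Application to the Brownian-motion model

Eq. (4.5) can also be read in the direction of decreasing parameter, where the rates no longer depend on the configuration. This leads to a representation of the Brownian-motion distribution for any $\beta>0$.

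Given $a\in\mathbb R^N$ and $s>0$, start from $y=a+\sqrt s\,G$. For each pair $i<j$ draw an independent Poisson process on $(0,s)$ with intensity $\frac12\beta\,dt/t$. Visit all points in order of decreasing $t$. At a point $t$ of the pair $i,j$, keep $y_i+y_j$ and the order of $y_i,y_j$ fixed, and replace
$$|y_i-y_j|\;\to\;\sqrt{(y_i-y_j)^2+4t\theta}.\tag{6.1}$$

*The vector $y$ converges almost surely as $t\to0$, and its ordered limit has the density $D(E)\,\Gamma_s(E,a)$.* For $a=rE^0$ and $s=1-r^2$ this is the solution of Eq. (2.5).

To prove it, observe that a step moves two coordinates by at most $\sqrt{t\theta}$ each. The sum of $\sqrt{t\theta}$ over all points has finite exponential moments, because
$$\int_0^s\overline{\big(e^{c\sqrt{t\theta}}-1\big)}\;\frac{dt}{t}<\infty$$
for all $c$. Hence $y(t)$ converges, and $\sup_t|y(t)|$ has moments of all orders.

For a symmetric polynomial $\phi$ put $g_t=e^{-t\nabla^2/2}e^{t\mathcal L/2}\phi$. Eq. (4.2) gives
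$$\frac{\partial g_t}{\partial t}=\frac{\beta}{2t}\sum_{i<j}(T^t_{ij}-1)g_t .$$
The operator on the right generates the steps (6.1) as $t$ decreases, so the average of $g_t(y(t))$ does not depend on $t$. Equating its values at $t\to0$ and $t=s$, we find
$$\overline{\phi(y(0))}=(\mathcal G_s*g_s)(a)=(e^{s\mathcal L/2}\phi)(a).$$
By Eq. (2.8) these are the symmetric moments of $D(E)\Gamma_s(E,a)$. That density has Gaussian tails and is therefore determined by them, which completes the proof.

If the procedure is stopped at $t=\epsilon^2<s$, the mean number of steps is $\frac14\beta N(N-1)\ln(s/\epsilon^2)$. The mean of the remaining displacement, summed over all levels, is at most
$$N(N-1)\,\frac\beta2\int_0^{\epsilon^2}\overline{\sqrt{t\theta}}\;\frac{dt}{t}=\frac{\sqrt\pi}{2}\,\beta N(N-1)\,\epsilon .\tag{6.2}$$
Ordering the levels does not increase this error. The cost thus grows only logarithmically with the accuracy, uniformly in the initial spectrum and including degenerate ones.

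## VII. Comparison with other descriptions

### A. Brownian motion

Eq. (1.1) contains no repulsive force. Dyson's force reappears as the mean momentum transfer. In equilibrium the calculation of Sec. IV B, with $f=1$, gives $I_{ij}P_{\rm eq}=\beta(v_{ij}/E_{ij})P_{\rm eq}$. Multiplying by $v_i$ and integrating over the velocities, we see that collisions with level $j$ accelerate level $i$ by exactly $\beta/E_{ij}$ on average.

The Brownian-motion solution $p=p_{\rm eq}(E)F(rE,s)$ also determines the velocity statistics, through Eq. (3.4). In particular, conditional on the levels at $0$ and at $X$,
$$\overline{v_i}=-\ell\,\frac{\partial}{\partial E_i}\ln\frac{p}{p_{\rm eq}},\qquad \operatorname{Cov}(v_i,v_j)=\delta_{ij}+\ell^2\frac{\partial^2}{\partial E_i\partial E_j}\ln\frac{p}{p_{\rm eq}} .\tag{7.1}$$
These are eigenvalue versions of Tweedie's formula in statistics [10].

### B. Deterministic level dynamics

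In the Pechukas-Yukawa gas [4] the acceleration of a level involves the off-diagonal matrix elements of $\dot H$. For a single initial condition one can eliminate them by taking their conditional average at given $E$ and $v$, in the manner of Gyöngy [11]. The resulting equation is local, but its coefficients depend on the initial condition. Sec. V C shows that this dependence cannot be removed without giving up locality. What emerges instead is a linear $N$-particle master equation of the type introduced by Kac [12].

### C. Conclusion

For a stationary Gaussian matrix process, in the initial range where the covariance is positive and decreasing, the levels and their velocities obey the closed equation (4.9), with the collision integral (4.10). For the Brownian-motion model with parabolic confinement and $\tau=X^2$, it is a Kramers equation for non-interacting levels with friction $X$, supplemented by binary collisions. It defines a gas of non-crossing levels for every $\beta>0$. Our results are for finite $N$. We have not treated the infinite gas or non-parabolic confinement.

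## Appendix: Derivation of Equation (5.1)

We set $\Lambda=Q=0$ for $E\notin C$, and let kernels act on measures from the right. Let $S_{Y,X}$ be the transition kernel of the linear equations (1.1) on $\mathbb R^{2N}$.

If $\phi$ is a plane wave in $(E,v)$, then $\phi_Y=S_{Y,X}\phi$ is a multiple of a plane wave. It depends smoothly on $Y$ and solves $(\partial_Y+\mathcal K)\phi_Y=0$. Eq. (4.11) and the uniqueness of Fourier transforms give an identity between finite measures,
$$P_X=P_{X_1}S_{X_1,X}+\int_{X_1}^XP_Y(Q-\Lambda)S_{Y,X}\,dY.\tag{A1}$$

Let $\Lambda_k=\min(\Lambda,k)$, and let $S^k$ be the kernel $S$ with each path weighted by $\exp(-\int\Lambda_k)$. Differentiation of this weight with respect to its lower limit shows that
$$S_{Y,X}=S^k_{Y,X}+\int_Y^XS_{Y,Y'}\,\Lambda_k\,S^k_{Y',X}\,dY' .$$
We substitute this into both terms of Eq. (A1), and collect the new integrals by means of Eq. (A1) at $Y'$. The result is
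$$P_X=P_{X_1}S^k_{X_1,X}+\int_{X_1}^XP_Y(Q-\Lambda+\Lambda_k)S^k_{Y,X}\,dY .$$
As $k\to\infty$, the kernel $S^k$ decreases to the kernel $S^\infty$ for propagation of the gas without a collision. The term with $\Lambda-\Lambda_k$ tends to zero, because $\int\langle P_Y,\Lambda\rangle\,dY$ is finite. Hence
$$P_X=P_{X_1}S^\infty_{X_1,X}+\int_{X_1}^XP_YQS^\infty_{Y,X}\,dY.\tag{A2}$$

All terms in Eq. (A2) are positive. Iteration gives $P_X=\sum_{m\ge0}P_X^{(m)}+R_X$. Here $P^{(m)}_X$ is the distribution of the gas restricted to histories with exactly $m$ collisions since $X_1$. The remainder is a decreasing limit of positive measures, and satisfies
$$0\le R_X\le P_X,\qquad R_X=\int_{X_1}^XR_YQS^\infty_{Y,X}\,dY.\tag{A3}$$

To show that $R=0$, fix $X_2<X_*$ and consider the measure $M=R_YQ\,dY$ on the product of $(X_1,X_2)$ and phase space. It is finite because $R\le P$. By Eq. (A3) it is invariant under the kernel $S^\infty_{Y,X}Q\,dX$, which gives the parameter value and the outcome of the next collision. That kernel has mass at most one and is concentrated on $X>Y$. If $M\neq0$, applying the kernel would strictly decrease $\int(X_2-Y)\,dM$, in contradiction with the invariance. So $M=0$, and Eq. (A3) gives $R=0$.

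The measures $P_X^{(m)}$ therefore add up to the probability measure $P_X$. The number of collisions is almost surely finite, and Eq. (5.1) follows.
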